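\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\wt}{\widetilde}

\begin{document}

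\title{A Short Verification of Closed-Loop $H_2/H_\infty$ Strategies\\ for Mean-Field Stochastic Systems with Affine Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the closed-loop $H_2/H_\infty$ theorem of Fang, Moon, Tang and Meng. The setting is a finite-horizon linear mean-field stochastic system with bounded deterministic coefficients and square-integrable random affine terms. Suppose that four coupled differential Riccati equations (CDREs) are solvable with uniformly positive input weights, and that the associated backward stochastic differential equations (BSDEs) and ordinary differential equations (ODEs) are solvable. Then the resulting feedbacks form a Nash equilibrium and attenuate disturbances strictly. We derive this from two linear identities, one integration by parts and Gronwall's inequality, without a value function, a bounded real lemma or a linear-quadratic solvability theorem. The original equations for the affine terms omit a cross term and contain a misprint. We correct both, and show by a scalar example that the statement fails without these corrections.
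\end{abstract}

\section{Introduction}

Mixed $H_2/H_\infty$ control seeks a feedback that keeps the gain from disturbance to output below a level $\gamma$ and minimizes the output energy against the worst-case disturbance. Limebeer, Anderson and Hendel \cite{LAH} treated this as a two-player Nash game governed by cross-coupled Riccati equations. Chen and Zhang \cite{CZ} carried the method over to state-dependent noise, and Wang et al.\ \cite{WMSS} to mean-field systems.

The mean-field results rest on linear-quadratic (LQ) theory. In \cite{Y}, Yong obtained two Riccati equations by separating the state into its mean and its centered part. Open-loop and closed-loop solvability were studied by Sun \cite{S} and by Li, Sun and Yong \cite{LSY}. Nonzero-sum games without mean-field terms were studied by Sun and Yong \cite{SY}.

In \cite{FMTM}, Fang, Moon, Tang and Meng added random affine terms to the mean-field $H_2/H_\infty$ problem. Their main result, Theorem~4.7, asserts two Nash inequalities and a strict gain bound, and proves them by three different arguments. The first inequality comes from It\^o's formula for two quadratic processes, followed by completion of squares. The second comes from an LQ solvability result quoted from the literature (their Lemma~4.6). The gain bound comes from a bounded real lemma based on \cite{WMSS} (their Lemma~3.2).

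Later papers treat neighboring models. Han, Ji and Zhang \cite{HJZ} allow Poisson jumps, and complete the squares in the mean and centered parts of each cost. Shen, Zhang, Meng and Tang \cite{SZMT} consider evolution equations, and complete the square in a quadratic identity for Lyapunov equations. Neither model has affine terms. Xiao, Yang and Meng \cite{XYM} study partial observation.

We return to the theorem of \cite{FMTM}. Our contributions are the following.
\begin{itemize}
\item \textbf{A linear calculation in place of completion of squares.} We evaluate the decoupling process $Y=\bP X+h$ along an \emph{arbitrary} trajectory. It misses the adjoint equation and the stationarity condition by explicit multiples of the deviation from the feedback law. One integration by parts then gives the exact cost of deviating. The optimal value, which accounts for many of the terms in \cite{FMTM}, is never computed.
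\item \textbf{One identity for all three conclusions.} The calculation is done once. It covers both players, the mean and centered parts, and the gain bound. Beyond well-posedness of the state equation, we use only It\^o calculus and Gronwall's inequality.
\item \textbf{Corrected equations for the affine terms.} The equations of \cite{FMTM} omit the cross term between the feedback and the offset in $|u|^2$, and one of them has $\sigma$ in place of $b$. Example~\ref{ex} shows that each error invalidates a Nash inequality. With these corrections, we prove every conclusion of the theorem under no additional assumption.
\end{itemize}

The ingredients have precedents. The ansatz for $Y$ is the usual way to decouple an optimality system along the optimal trajectory \cite{Y,LSY,SY}, and the identity we reach is the classical one that completion of squares also yields. Treating mean-field coefficients as operators follows Wei, Yong and Yu \cite{WYY}. Wei and Yong \cite{WY} write the two mean-field Riccati equations as one operator equation, as we do. The passage from a non-strict to a strict gain bound is the standard inversion of the feedback; see, for example, \cite[Theorem~15]{SZMT}. What we add is the shorter derivation and the corrections.

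Section~2 fixes the notation and states the problem. Section~3 proves the cost identity. Section~4 deduces the theorem and gives the counterexample, and Section~5 concludes.

\section{Preliminaries}

\subsection{Basic Notations}

Fix $0\le t<T$. Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_s\}$. Time arguments are suppressed, and differential equations are understood in integral form on $[t,T]$.
\begin{itemize}
\item $\mathbb S^n$: the symmetric $n\times n$ matrices.
\item $\LF$: the square-integrable progressively measurable processes of the appropriate dimension, with $\langle x,y\rangle=\E\int_t^T x^\top y\,ds$ and $\|x\|^2=\langle x,x\rangle$.
\item $\hat x=x-\E x$: the centered part of $x$.
\item $M\oplus N$: the operator $x\mapsto M\hat x+N\E x$ on $\LF$, where $M,N$ are bounded measurable deterministic matrix functions of the same size. We call it a \emph{mean-field operator}, and identify $M$ with $M\oplus M$.
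\end{itemize}
Centered processes are orthogonal to deterministic ones, so mean-field operators are block diagonal. Their sums, products, inverses and adjoints are computed block by block. We write $(M\oplus N)^\top=M^\top\oplus N^\top$ for the adjoint.

We use It\^o's product rule in the following form. Let $dx=\alpha_1ds+\alpha_2dW$ and $dY=\beta\,ds+Z\,dW$ be adapted processes with square-integrable initial values and coefficients in $\LF$. If $x(t)=0$ and $Y(T)=0$, then
\begin{equation}\label{ibp}
\langle x,\beta\rangle+\langle\alpha_1,Y\rangle+\langle\alpha_2,Z\rangle=0 .
\end{equation}
The stochastic integral in $d(x^\top Y)$ has mean zero by the Burkholder--Davis--Gundy inequality, since $\sup|x|$ and $\sup|Y|$ are square integrable.

\subsection{Problem Statement}

The state $X$, control $u$ and disturbance $v$ take values in $\mathbb R^n$, $\mathbb R^{n_u}$ and $\mathbb R^{n_v}$. For coefficient matrices $A_j,\bar A_j$, $j=1,2$, put
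\[
\wt A_j=A_j+\bar A_j,\qquad \bA_j=A_j\oplus\wt A_j,\qquad\text{so that}\quad \bA_jX=A_jX+\bar A_j\E X .
\]
Define $\wt B_j,\bB_j$ and $\wt C_j,\bC_j$ in the same way. The system of \cite{FMTM} is
\begin{equation}\label{state}
\begin{cases}
dX=(\bA_1X+\bB_1u+\bC_1v+b)\,ds+(\bA_2X+\bB_2u+\bC_2v+\sigma)\,dW,\\
X(t)=\xi,\qquad z=(QX,\;N_1u).
\end{cases}
\end{equation}

\begin{ass}\label{ass}
The matrix functions $A_j,\bar A_j,B_j,\bar B_j,C_j,\bar C_j,Q,N_1$ are deterministic, measurable and bounded. Moreover, $N_1^\top N_1=I$ and $b,\sigma\in\LF$.
\end{ass}

A linear equation whose coefficients are mean-field operators, with forcing terms in $\LF$ and initial value $\xi\in L^2(\Omega,\mathcal F_t;\mathbb R^n)$, has a unique continuous adapted solution with $\E\sup|X|^2<\infty$ \cite[Proposition~2.1]{S}. All states below are therefore well defined. Given $\gamma>0$, the two costs are
\[
J_1(u,v)=\gamma^2\|v\|^2-\|QX\|^2-\|u\|^2,\qquad J_2(u,v)=\|QX\|^2+\|u\|^2 .
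\]

A \emph{closed-loop strategy} $(U,\bar U,U_0;V,\bar V,V_0)$ consists of bounded measurable deterministic gains and offsets $U_0,V_0\in\LF$. This includes the continuous gains of \cite{FMTM}. Put $\wt U=U+\bar U$ and $\bU=U\oplus\wt U$, and likewise for $V$. Let $X^*$ solve \eqref{state} under both feedbacks
\[
u^*=\bU X^*+U_0,\qquad v^*=\bV X^*+V_0 .
\]
The \emph{perturbation operator} $\bL$ is the map $v\mapsto z$ on $\LF$ given by \eqref{state} with $u=\bU X$, $\xi=0$ and $b=\sigma=0$.

\begin{defn}
The strategy is a \emph{closed-loop Nash equilibrium} if, for every $\xi\in L^2(\Omega,\mathcal F_t;\mathbb R^n)$,
\begin{align}
J_1(u^*,v^*)&\le J_1(\bU X+U_0,\,v)\qquad\text{for all }v\in\LF,\label{N1}\\
J_2(u^*,v^*)&\le J_2(u,\,\bV X+V_0)\qquad\text{for all }u\in\LF.\label{N2}
\end{align}
In each line, $X$ is the state generated by the inputs on the right. The strategy is an \emph{optimal closed-loop $H_2/H_\infty$ strategy} if $\|\bL\|<\gamma$ and \eqref{N2} holds for every $\xi$.
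\end{defn}

\section{A Cost Identity via Riccati Equations for Mean-Field Stochastic Systems}

Once the opponent's feedback is fixed, each player chooses an input $a\in\LF$ in a problem of the form
\begin{equation}\label{one}
\begin{cases}
dX=(\bF_1X+\bG_1a+f_1)\,ds+(\bF_2X+\bG_2a+f_2)\,dW,\qquad X(t)=\xi,\\
J(a)=\langle \bM X+2m,\,X\rangle+\rho\|a\|^2 .
\end{cases}
\end{equation}
Here $\bF_j$, $\bG_j$ and $\bM=\bM^\top$ are mean-field operators, $f_1,f_2,m\in\LF$ and $\rho>0$.

Let $P,\Pi:[t,T]\to\mathbb S^n$ be Lipschitz, and put $\bP=P\oplus\Pi$. Let $\bK$ be a mean-field operator, and let $h,\zeta,k\in\LF$. With the abbreviations
\[
\bR=\rho I+\bG_2^\top P\bG_2,\qquad \bS=\bP\bG_1+\bF_2^\top P\bG_2,\qquad g=Pf_2+\zeta,\qquad r=\bG_1^\top h+\bG_2^\top g,
\]
the Riccati equation and the backward equation for \eqref{one} are
\begin{align}
&\dot\bP+\bP\bF_1+\bF_1^\top\bP+\bF_2^\top P\bF_2+\bM+\bS\bK=0,&&\bP(T)=0,&&\bR\bK=-\bS^\top,\label{R}\\
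&dh=-\{\bF_1^\top h+\bF_2^\top g+\bP f_1+m+\bS k\}\,ds+\zeta\,dW,&&h(T)=0,&&\bR k=-r.\label{B}
\end{align}

\begin{lem}\label{key}
Suppose that \eqref{R} holds.
\begin{itemize}
\item[(i)] Suppose also that \eqref{B} holds, and let $X^*$ be the state under the feedback $a^*=\bK X^*+k$. Then every $a\in\LF$, with state $X$, satisfies
\begin{equation}\label{id}
J(a)-J(a^*)=\langle\bR w,w\rangle,\qquad w:=a-\bK X-k .
\end{equation}
\item[(ii)] If $\xi=0$, $f_1=f_2=m=0$ and $\bR\ge\delta I$ with $\delta>0$, then there is $\varepsilon>0$ such that $J(a)\ge\varepsilon\|a\|^2$ for all $a\in\LF$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Put $Y=\bP X+h=PX+(\Pi-P)\E X+h$. Then $Y(T)=0$, and \eqref{one} and \eqref{B} give $dY=\beta\,ds+Z\,dW$ with
\[
\beta=(\dot\bP+\bP\bF_1)X+\bP\bG_1a-\bF_1^\top h-\bF_2^\top g-m-\bS k,\qquad Z=P\bF_2X+P\bG_2a+g .
\]
Substituting these expressions, and using \eqref{R} and $r=-\bR k$, we obtain two linear identities:
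\begin{equation}\label{lin}
\begin{aligned}
\beta+\bF_1^\top Y+\bF_2^\top Z+\bM X+m&=-\bS\bK X+\bS a-\bS k=\bS w,\\
\bG_1^\top Y+\bG_2^\top Z+\rho a&=\bS^\top X+\bR a+r=\bR w .
\end{aligned}
\end{equation}
They also hold for the input $a^*$ and its processes $X^*,Y^*,\beta^*,Z^*$, with $w$ replaced by $0$.

Let $x=X-X^*$ and $e=a-a^*$. Then $w=e-\bK x$, and
\[
dx=(\bF_1x+\bG_1e)\,ds+(\bF_2x+\bG_2e)\,dW,\qquad x(t)=0 .
\]
Factor the difference of the costs, and apply \eqref{ibp} to $x$ and $Y+Y^*$:
\begin{align*}
J(a)-J(a^*)&=\langle x,\,\bM(X+X^*)+2m\rangle+\langle e,\,\rho(a+a^*)\rangle,\\
0&=\langle x,\,\beta+\beta^*+\bF_1^\top(Y+Y^*)+\bF_2^\top(Z+Z^*)\rangle\\
&\qquad+\langle e,\,\bG_1^\top(Y+Y^*)+\bG_2^\top(Z+Z^*)\rangle .
\end{align*}
Adding these two equations and using \eqref{lin} gives
\[
J(a)-J(a^*)=\langle x,\bS w\rangle+\langle e,\bR w\rangle=\langle\bR(e-\bK x),w\rangle=\langle\bR w,w\rangle .
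\]

(ii) Now $(h,\zeta,k)=0$ solves \eqref{B}, and $X^*=0$, $a^*=0$. Hence $J(a)\ge\delta\|w\|^2$ by \eqref{id}. Insert $a=\bK X+w$ in \eqref{one}. The coefficients are bounded, so the Cauchy--Schwarz inequality and the It\^o isometry give
\[
\E|X(s)|^2\le c\int_t^s\big(\E|X|^2+\E|w|^2\big)\,d\tau .
\]
By Gronwall's inequality, $\|X\|\le c'\|w\|$, and so $\|a\|=\|\bK X+w\|\le\kappa\|w\|$. The positive constants $c,c',\kappa$ do not depend on $a$. Take $\varepsilon=\delta/\kappa^2$.
\end{proof}

\section{Mean-Field Stochastic $H_2/H_\infty$ Control with Affine Terms}

\subsection{Closed-Loop Strategy Analysis}

We write the hypotheses in matrix form, so that they can be compared with \cite{FMTM}. For $j=1,2$, set
\begin{align*}
A_j^U&=A_j+B_jU,&\wt A_j^U&=\wt A_j+\wt B_j\wt U,&b^U&=b+\bB_1U_0,&\sigma^U&=\sigma+\bB_2U_0,\\
A_j^V&=A_j+C_jV,&\wt A_j^V&=\wt A_j+\wt C_j\wt V,&b^V&=b+\bC_1V_0,&\sigma^V&=\sigma+\bC_2V_0 .
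\end{align*}
With $g_1=P_1\sigma^U+\zeta_1$ and $g_2=P_2\sigma^V+\zeta_2$, the symbols of \cite{FMTM} are
\begin{align*}
\Lambda&=\gamma^2I+C_2^\top P_1C_2,&\Upsilon&=P_1C_1+(A_2^U)^\top P_1C_2,&\Xi&=C_1^\top\eta_1+C_2^\top\hat g_1,\\
\bar\Lambda&=\gamma^2I+\wt C_2^\top P_1\wt C_2,&\bar\Upsilon&=\Pi_1\wt C_1+(\wt A_2^U)^\top P_1\wt C_2,&\bar\Xi&=\wt C_1^\top\bar\eta_1+\wt C_2^\top\E g_1,\\
\Theta&=I+B_2^\top P_2B_2,&\Sigma&=P_2B_1+(A_2^V)^\top P_2B_2,&\Psi&=B_1^\top\eta_2+B_2^\top\hat g_2,\\
\bar\Theta&=I+\wt B_2^\top P_2\wt B_2,&\bar\Sigma&=\Pi_2\wt B_1+(\wt A_2^V)^\top P_2\wt B_2,&\bar\Psi&=\wt B_1^\top\bar\eta_2+\wt B_2^\top\E g_2 .
\end{align*}
The CDREs and the gains are
\begin{equation}\label{CDRE}
\left\{
\begin{aligned}
&\dot P_1+P_1A_1^U+(A_1^U)^\top P_1+(A_2^U)^\top P_1A_2^U-Q^\top Q-U^\top U-\Upsilon\Lambda^{-1}\Upsilon^\top=0,\\
&\dot\Pi_1+\Pi_1\wt A_1^U+(\wt A_1^U)^\top\Pi_1+(\wt A_2^U)^\top P_1\wt A_2^U-Q^\top Q-\wt U^\top\wt U-\bar\Upsilon\bar\Lambda^{-1}\bar\Upsilon^\top=0,\\
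&\dot P_2+P_2A_1^V+(A_1^V)^\top P_2+(A_2^V)^\top P_2A_2^V+Q^\top Q-\Sigma\Theta^{-1}\Sigma^\top=0,\\
&\dot\Pi_2+\Pi_2\wt A_1^V+(\wt A_1^V)^\top\Pi_2+(\wt A_2^V)^\top P_2\wt A_2^V+Q^\top Q-\bar\Sigma\bar\Theta^{-1}\bar\Sigma^\top=0,\\
&V=-\Lambda^{-1}\Upsilon^\top,\quad\wt V=-\bar\Lambda^{-1}\bar\Upsilon^\top,\quad U=-\Theta^{-1}\Sigma^\top,\quad\wt U=-\bar\Theta^{-1}\bar\Sigma^\top,\\
&P_i(T)=\Pi_i(T)=0,\quad i=1,2 .
\end{aligned}
\right.
\end{equation}
The BSDEs, the ODEs and the offsets are
\begin{equation}\label{AFF}
\left\{
\begin{aligned}
&d\eta_1=-\big\{(A_1^U)^\top\eta_1+(A_2^U)^\top\hat g_1+P_1\hat b^U-\Upsilon\Lambda^{-1}\Xi-\underline{U^\top\hat U_0}\big\}\,ds+\zeta_1dW,\\
&\dot{\bar\eta}_1=-\big\{(\wt A_1^U)^\top\bar\eta_1+(\wt A_2^U)^\top\E g_1+\Pi_1\E b^U-\bar\Upsilon\bar\Lambda^{-1}\bar\Xi-\underline{\wt U^\top\E U_0}\big\},\\
&d\eta_2=-\big\{(A_1^V)^\top\eta_2+(A_2^V)^\top\hat g_2+P_2\hat b^V-\Sigma\Theta^{-1}\Psi\big\}\,ds+\zeta_2dW,\\
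&\dot{\bar\eta}_2=-\big\{(\wt A_1^V)^\top\bar\eta_2+(\wt A_2^V)^\top\E g_2+\Pi_2\E b^V-\bar\Sigma\bar\Theta^{-1}\bar\Psi\big\},\\
&V_0=-\Lambda^{-1}\Xi-\bar\Lambda^{-1}\bar\Xi,\qquad U_0=-\Theta^{-1}\Psi-\bar\Theta^{-1}\bar\Psi,\\
&\eta_i(T)=\bar\eta_i(T)=0,\quad i=1,2 .
\end{aligned}
\right.
\end{equation}
These are the equations of \cite{FMTM} with two corrections. First, the underlined terms, whose sum is $\bU^\top U_0$, are missing there. Second, the ODE for $\bar\eta_2$ there has $\E\sigma+\wt C_1\E V_0$ in place of $\E b^V=\E b+\wt C_1\E V_0$.

\begin{thm}[{\cite[Theorem~4.7]{FMTM}}, corrected]\label{main}
Let Assumption~\ref{ass} hold, and let $\gamma>0$. Suppose that:
\begin{itemize}
\item[(i)] System \eqref{CDRE} has a solution with $P_i,\Pi_i\in C([t,T];\mathbb S^n)$, bounded measurable gains, and $\Lambda,\bar\Lambda,\Theta,\bar\Theta\ge\delta I$ for some $\delta>0$.
\item[(ii)] System \eqref{AFF} has a solution with $\eta_i,\zeta_i,U_0,V_0\in\LF$ and deterministic $\bar\eta_i\in L^2(t,T;\mathbb R^n)$.
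\end{itemize}
Then $(U,\bar U,U_0;V,\bar V,V_0)$ is a closed-loop Nash equilibrium and an optimal closed-loop $H_2/H_\infty$ strategy. That is, \eqref{N1} and \eqref{N2} hold for every $\xi$, and $\|\bL\|<\gamma$.
\end{thm}

\begin{proof}
Fixing $u=\bU X+U_0$, or $v=\bV X+V_0$, puts \eqref{state} in the form \eqref{one}, with the following data:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
&\text{disturbance, }a=v&\text{control, }a=u\\\hline
\bF_j,\ \ \bG_j&A_j^U\oplus\wt A_j^U,\ \ \bC_j&A_j^V\oplus\wt A_j^V,\ \ \bB_j\\
f_1,\ \ f_2&b^U,\ \ \sigma^U&b^V,\ \ \sigma^V\\
\bM,\ \ m,\ \ \rho&-Q^\top Q-\bU^\top\bU,\ \ -\bU^\top U_0,\ \ \gamma^2&Q^\top Q,\ \ 0,\ \ 1\\
\bP,\ \ h,\ \ \zeta&P_1\oplus\Pi_1,\ \ \eta_1+\bar\eta_1,\ \ \zeta_1&P_2\oplus\Pi_2,\ \ \eta_2+\bar\eta_2,\ \ \zeta_2\\
\bK,\ \ k&\bV,\ \ V_0&\bU,\ \ U_0\\\hline
J&J_1+\|U_0\|^2&J_2\\
\bR,\ \ \bS,\ \ r&\Lambda\oplus\bar\Lambda,\ \ \Upsilon\oplus\bar\Upsilon,\ \ \Xi+\bar\Xi&\Theta\oplus\bar\Theta,\ \ \Sigma\oplus\bar\Sigma,\ \ \Psi+\bar\Psi
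\end{array}
\]
Taking expectations in \eqref{AFF} shows that $\E\eta_i$ solves a homogeneous linear ODE with zero terminal value, so $\E\eta_i=0$. Thus $\hat h=\eta_i$ and $\E h=\bar\eta_i$, the processes $\Xi,\Psi$ are centered, and the last two rows follow from the definitions.

The functions $P_i,\Pi_i$ are Lipschitz by \eqref{CDRE}. Each player's two Riccati equations and gain formulas are the two blocks of \eqref{R}. The sum of that player's BSDE and ODE, together with the formula for the offset, is \eqref{B}. In both columns $\bR\ge\delta I$, and the process $X^*$ of Lemma~\ref{key} is the state under both feedbacks. Hence Lemma~\ref{key}(i) gives \eqref{N1} and \eqref{N2}.

Finally, keep the operators of the disturbance column and take $\xi=0$, $f_1=f_2=m=0$. This does not affect \eqref{R}, and now $J(v)=\gamma^2\|v\|^2-\|\bL v\|^2$. Lemma~\ref{key}(ii) gives $\|\bL\|^2\le\gamma^2-\varepsilon<\gamma^2$.
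\end{proof}

\begin{rmk}
The uniqueness of solutions assumed in hypothesis (ii) of \cite{FMTM} is not needed, and the bound $\|\bL\|<\gamma$ uses only (i). By \eqref{id}, equality in \eqref{N1} or \eqref{N2} forces $w=0$, so each player's best response is unique.
\end{rmk}

\subsection{Necessity of the Corrections}

The following example is not used in the proof above. It shows that neither correction can be dropped.

\begin{exm}\label{ex}
Let $n=n_u=n_v=1$ and $B_1=C_1=Q=N_1=\gamma=b=1$. Let $\sigma$ be constant and all other coefficients zero, so that $dX=(u+v+1)\,ds+\sigma\,dW$. System \eqref{CDRE} reduces to $\Pi_i=P_i$, $V=\wt V=-P_1$, $U=\wt U=-P_2$ and
\[
\dot P_1=1+(P_1+P_2)^2,\qquad\dot P_2=-1+P_2^2+2P_1P_2,\qquad P_1(T)=P_2(T)=0 .
\]
Choose $t$ so close to $T$ that the solution exists on $[t,T]$ and $P_2>0$ on $[t,T)$. Hypothesis (i) holds with $\delta=1$. With or without the corrections, the BSDEs are linear and homogeneous, with unique solution $\eta_i=\zeta_i=0$. The ODEs form a linear system with a unique smooth solution, and $V_0=-\bar\eta_1$, $U_0=-\bar\eta_2$. So hypothesis (ii) holds in every version, with uniqueness.

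\emph{The cross term.} Take $\sigma=1$, so that the second correction has no effect, and omit the underlined terms. The equation
\[
\dot{\bar\eta}_2=(P_1+P_2)\bar\eta_2-P_2(1-\bar\eta_1)
\]
and the condition $\bar\eta_1(T)=0$ rule out $\bar\eta_2\equiv0$. Hence $\mu:=-UU_0=-P_2\bar\eta_2$ is not identically zero. The equations for the disturbance are now \eqref{B} with $m=0$, whereas $J_1$ has $m=\mu$. Applying Lemma~\ref{key}(i) with $m=0$ and restoring the linear term gives
\[
J_1(UX+U_0,v)-J_1(u^*,v^*)=\|w\|^2+2\langle\mu,X-X^*\rangle .
\]
For $\theta>0$, put $x(s)=-\theta(s-t)\mu(s)$ and $v=v^*+\dot x-Ux$. Then $X-X^*=x$ and $w=\dot x-(U+V)x$. The right-hand side is
\[
O(\theta^2)-2\theta\int_t^T(s-t)\mu(s)^2\,ds,
\]
which is negative for small $\theta$. Thus \eqref{N1} fails.

\emph{The misprint.} Take $\sigma=0$, and use $\E\sigma$ in place of $\E b$ in the ODE for $\bar\eta_2$. The equations for the control are then \eqref{B} with $m=-P_2$, whereas $J_2$ has $m=0$. As before,
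\[
J_2(u,VX+V_0)-J_2(u^*,v^*)=\|w\|^2+2\langle P_2,X-X^*\rangle .
\]
The choice $x(s)=-\theta(s-t)P_2(s)$, $u=u^*+\dot x-Vx$ makes this negative for small $\theta$. Thus \eqref{N2} fails.
\end{exm}

\section{Conclusion}

After two corrections to the equations for the affine terms, both Nash inequalities and the strict gain bound of \cite[Theorem~4.7]{FMTM} follow from the linear identities \eqref{lin}, one integration by parts and Gronwall's inequality. As in the original theorem, solvability of the coupled equations is a hypothesis. The open-loop results of \cite{FMTM} and the implication from a gain bound to Riccati solvability are separate statements, which we neither use nor reprove.

\end{document}
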